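# Exceptional sets for the asymptotic normality of the $L_1$-norm kernel conditional median under association: balls versus cubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{X_i,Y_i\}$ be a stationary jointly associated process with $X_i\in\mathbf R^d$ and covariances $O(j^{-\nu})$. Assume bounded pair densities for the $X_i$, standard smoothness and positivity conditions, and bandwidths with $nh_n^d\to\infty$ and $nh_n^{d+2}\to0$. We determine the largest possible Hausdorff dimension of the set of points at which the local median fails to have its i.i.d. normal limit. For the ball window used by Lin and Li it is $2d+2-d\nu$, when $1+2/d\le\nu<2+2/d$. For a cube window with $d\ge3$ and $h_n=n^{-\alpha}$ it takes the larger value $2+(2-\nu)/\alpha$, when $2-(d-2)\alpha\le\nu<2$. In particular, for $d\ge3$ there is a process whose ball median is asymptotically normal almost everywhere, while its normalized cube median is tight at no point of $[0,1]^d$.

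*AMS subject classification:* primary 62G20; secondary 60F05, 42B25, 28A78

*Keywords:* Associated processes; Conditional median; Hausdorff dimension; Spherical maximal function

## 1. Introduction

Regression quantiles go back to Koenker and Bassett [7], and their simplest nonparametric version is a median over a moving window. Let $Z_i=(X_i,Y_i)$, $i\in\mathbf Z$, be strictly stationary, with $X_i\in\mathbf R^d$ and $Y_i\in\mathbf R$. Write $F(y|x)$ for the conditional distribution function of $Y_0$ given $X_0=x$, and $\theta(x)=F^{-1}(\frac12|x)$ for the conditional median. For a window $W$ and bandwidths $h_n$, the $L_1$-norm kernel estimator is

$$\theta_n(x)=\inf\Big\{y:\ \sum_{i=1}^n I(X_i\in x+h_nW)\big(I(Y_i\le y)-\tfrac12\big)\ge0\Big\},\tag{1.1}$$

with $\theta_n(x)=0$ if the window contains no observation. We consider two windows, the Euclidean unit ball and the cube $[-1,1]^d$.

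Under strong mixing, rates for this estimator are due to Truong and Stone [16], and its normal limit to Zhou and Liang [17]. Lin and Li [8] obtained the normal limit under association, for the ball window.

**Definition** (Esary et al. [5]). Real random variables are *associated* if any two bounded, coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance. The process $\{Z_i\}$ is *jointly associated* if the family of all coordinates of all $Z_i$ is associated.

If the covariances of the $X_i$ have exact order $j^{-\nu}$, condition (2.4) of [8] requires $\nu>2+4/d$, and a further condition ties their decay to the bandwidth. Roussas [14] and Masry [9] treat smooth kernels under conditions of the same type. For $d=1$ and a Lipschitz kernel, Bardet et al. [2] prove the normal limit of the density estimator under a weak dependence condition that covers association with $\nu>5$, again with restrictions on the bandwidth. All these results concern one prescribed point.

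We ask what survives under slower decay. For every $\nu<2+2/d$ we construct processes for which the conclusion of [8] is false at some points, and we determine exactly how large the set of such points can be. For the ball it has Lebesgue measure zero as soon as $\nu>1+2/d$, whereas at $\nu=1+2/d$ it can contain all of $[0,1]^d$. For $d\ge3$ and $\nu<2$ the answer depends on the shape of the window. With independent data, the shape enters the limit only through the volume $|W|$.

The technical problem is the jump of the kernel. A small, persistent displacement of the design points inside a thin slab contributes little to the covariances. Yet it has a large effect on any window whose boundary runs along the slab. As $n$ varies, the boundary of $x+h_nW$ sweeps through a neighborhood of $x$. A face of a cube can line up with the slab, while a sphere can only touch it. To exclude every other bad configuration for the sphere, we prove a bilinear maximal inequality (Lemma 5), using the Fourier decay of the ball and Grothendieck's inequality.

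The linear maximal estimate that we use belongs to the theory of Stein [15]; for fractal measures see Mitsis [11] and Ham et al. [6]. Bounding the dimension of a divergence set through such estimates is a standard method in harmonic analysis [1]. We know of no published result on these exceptional sets under association.

Section 2 states the results and Section 3 contains the lemmas. The upper bounds are proved in Section 4 and the examples are constructed in Section 5. The letters $C$ and $c$ denote positive constants that may vary, $\dim$ is Hausdorff dimension, $|A|$ is Lebesgue measure, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\mathbf R^d)$.

## 2. Assumptions and main results

Let $U\subset\mathbf R^d$ be open.

**A1.** (i) $X_0$ has a bounded density $f$, which is continuous and positive on $U$.

(ii) $F(y|x)$ is Lipschitz in $(x,y)\in U\times\mathbf R$. For each $x\in U$, $F(\cdot|x)$ has a positive derivative $f(\theta(x)|x)$ at $\theta(x)$.

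**A2.** The pairs $(X_0,X_j)$, $j\ge1$, have densities bounded uniformly in $j$.

**A3.** $\{Z_i\}$ is strictly stationary, square integrable and jointly associated, and $a(j)\le Cj^{-\nu}$ for $j\ge1$. Here $a(j)$ is the largest covariance between a coordinate of $Z_0$ and a coordinate of $Z_j$.

**Remark 1** (Discussion of conditions). A1 and A2 are versions of the corresponding conditions of [8], imposed on all of $U$. No joint density involving $(Y_0,Y_j)$ is assumed. A3 does not involve the bandwidth, and it implies A3 for every smaller exponent.

Call $\{h_n\}$ *admissible* if $nh_n^d\to\infty$ and $nh_n^{d+2}\to0$. This is the range of Theorem 1 of [8]. The sequence $h_n=n^{-\alpha}$ is admissible exactly when $1/(d+2)<\alpha<1/d$. The conclusion under study is

$$(nh_n^d)^{1/2}\big(\theta_n(x)-\theta(x)\big)\xrightarrow{d}\mathcal N(0,\sigma^2(x)),\qquad \sigma^2(x)=\frac1{4|W|f(x)f^2(\theta(x)|x)}.\tag{2.1}$$

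Put

$$D=2+d(2-\nu)=2d+2-d\nu,\qquad D'=2+\frac{2-\nu}{\alpha}.$$

**Theorem 1.** *Suppose that A1–A3 hold with $1+2/d<\nu\le2+2/d$. Let $W$ be the ball; if $\nu\ge2$, it may also be the cube. There is a Borel set $\mathcal E\subset U$ with $\dim\mathcal E\le D$ such that (2.1) holds for every $x\in U\setminus\mathcal E$ and every admissible $\{h_n\}$.*

**Theorem 2.** *Let $W$ be the cube, let $d\ge3$, and let $h_n=n^{-\alpha}$ be admissible. Suppose that A1–A3 hold with $2-(d-2)\alpha<\nu<2$. Then (2.1) holds for all $x\in U$ outside a Borel set of dimension at most $D'$.*

Both bounds are attained. Call a compact set $G\subset[0,1]^d$ *$s$-regular* if it carries a measure that gives mass between $ct^s$ and $Ct^s$ to every ball of radius $t\le1$ centered in $G$. Such a set has dimension $s$. Products of Cantor sets give examples for each $s\in(0,d)$, and $[0,1]^d$ is $d$-regular.

**Theorem 3.** *Let $G$ be $s$-regular, and consider either of the following cases.*

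*(i) $W$ is the ball or the cube, $\{h_n\}$ is any admissible sequence, $1+2/d\le\nu<2+2/d$ and $s=D$.*

*(ii) $W$ is the cube, $d\ge3$, $h_n=n^{-\alpha}$ is admissible, $2-(d-2)\alpha\le\nu<2$ and $s=D'$.*

*Then there is a process satisfying A1–A3 with $U=(-1,2)^d$ such that, for every $x\in G$, the sequence $(nh_n^d)^{1/2}(\theta_n(x)-\theta(x))$ is not tight. In this process the $Y_i$ are i.i.d., and $\operatorname{Cov}(Y_i,X_j)=0$ for $i\ne j$.*

The endpoint cases $s=d$ of Theorem 3, together with Theorems 1 and 2, give the following.

**Corollary 1.** *Let $h_n=n^{-\alpha}$ be admissible. For the ball, A1–A3 guarantee (2.1) at almost every $x\in U$ if and only if $\nu>1+2/d$. For the cube with $d\ge3$, they do so if and only if $\nu>2-(d-2)\alpha$, which is a strictly stronger condition.*

**Example 1.** Take $d=4$, $h_n=n^{-1/5}$ and $\nu=8/5$. Theorem 3(ii) gives a process whose normalized cube median is tight at no point of $[0,1]^4$. By Theorem 1, the ball median of the same process satisfies (2.1) outside a set of dimension at most $18/5$.

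**Remark 2.** Remark 5 of [8] observes a tradeoff between the conditions on the bandwidth and on the covariances. For the ball, the sharp dimension involves no such tradeoff. For the cube with $d\ge3$ and $\nu<2$ it does, and smaller bandwidths are the safer ones.

**Remark 3.** In Theorem 3, tightness fails along a subsequence that depends on $x$. We do not treat the larger bandwidths of [8, Remark 4], for which the bias enters the limit.

## 3. Some useful lemmas

The first lemma is the standard covariance inequality; see [4, Theorem 1.5.3] and [8, Lemma 1].

**Lemma 1.** *Let $\{\zeta_i\}$ be square integrable and associated, and let $I,J$ be disjoint finite index sets. If $H_1,H_2$ are Lipschitz, with constants $L_i,L_j'$ in the individual coordinates, then*

$$|\operatorname{Cov}(H_1(\zeta_i,i\in I),H_2(\zeta_j,j\in J))|\le\sum_{i\in I}\sum_{j\in J}L_iL_j'\operatorname{Cov}(\zeta_i,\zeta_j).$$

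We need a version that can be summed over locations. Put $\Omega=[-5,5]^d$ and $b=2^{-k}$. Let $\mathcal Q_k$ be the family of dyadic cubes $Q=x_Q+b[0,1)^d$, and let $Q^*=x_Q+b\Omega$.

A bounded real function of finitely many arguments in $\mathbf R^{d+1}$ is called *$Q$-local* if it has two properties. It is 1-Lipschitz in each argument, and it is unchanged when one argument is moved between two points outside $Q^*\times\mathbf R$. For a finite set $I$ of positive integers, let

$$\gamma_Q(I)=\sup\big\{|\operatorname{Cov}(H_1(Z_{-i},i\in I),H_2(Z_0))|:\ H_1,H_2\text{ are $Q$-local}\big\}.$$

**Lemma 2.** *Under A3, $\sum_{Q\in\mathcal Q_k}\gamma_Q(I)\le C\sum_{i\in I}a(i)$, where $C$ depends only on $d$.*

**Proof.** For finitely many cubes $Q$, choose $Q$-local functions $H_{1,Q},H_{2,Q}$ with nonnegative covariance. Let $\varsigma_Q$ be independent fair signs, and put $H_l=\sum_Q\varsigma_QH_{l,Q}$ for $l=1,2$.

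Moving one argument changes at most $2\cdot11^d$ terms of this sum. Hence $H_l$ is $C$-Lipschitz in each argument. For every choice of signs, Lemma 1 bounds $\operatorname{Cov}(H_1,H_2)$ by $C\sum_{i\in I}a(i)$. The average of this covariance over the signs is $\sum_Q\operatorname{Cov}(H_{1,Q},H_{2,Q})$. Now take suprema. $\square$

Next we decompose the window. Fix a real smooth function $\rho$ supported in the unit ball, with integral one and with vanishing moments of orders $1,\dots,d$. For any function $g$ write $g_\varepsilon=\varepsilon^{-d}g(\cdot/\varepsilon)$. Put $\psi=\rho_{1/2}-\rho$ and $\chi=\rho_{1/2}+\rho$. Then $\hat\psi$ is rapidly decreasing and is $O(\|\xi\|^{d+1})$ at the origin.

Below, $\varepsilon,\eta,\beta$ are powers of 2 not exceeding $1/8$. Define

$$P^\varepsilon_{x,r}=\rho_\varepsilon*\rho_\varepsilon*1_{x+rW},\qquad V^\varepsilon_{x,r}=\psi_\varepsilon*1_{x+rW},\qquad \Delta^\varepsilon_{x,r}=\chi_\varepsilon*V^\varepsilon_{x,r}=P^{\varepsilon/2}_{x,r}-P^\varepsilon_{x,r}.$$

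For $x\in[0,1]^d$ and $1\le r\le2$, these functions are bounded by $C$, are $C/\varepsilon$-Lipschitz, and vanish outside $\Omega_0=[-4,4]^d$. Each of $V^\varepsilon_{x,r}$, $\Delta^\varepsilon_{x,r}$ and $1_{x+rW}-P^\varepsilon_{x,r}$ vanishes outside a set of measure $C\varepsilon$. For the ball, $V^\varepsilon_{x,r}$ vanishes outside the shell

$$S^\varepsilon_{x,r}=\{v:\ r-\varepsilon\le\|v-x\|\le r+\varepsilon\}.$$

A finite Borel measure $\mu$ on $\mathbf R^d$ is called *$s$-dimensional* if every ball of radius $t$ has measure at most $t^s$. Its total mass is denoted by $\|\mu\|$. The next estimate is of a known type [6,11], and we include the proof.

**Lemma 3.** *Let $W$ be the ball and let $\mu$ be $s$-dimensional. For $\phi\in L^2(\mathbf R^d)$, put $u_\varepsilon(x,r)=\langle\phi,V^\varepsilon_{x,r}\rangle$. Then*

$$\int\sup_{1/2\le r\le3}\big(|u_\varepsilon|^2+\varepsilon^2|\partial_ru_\varepsilon|^2\big)\,d\mu(x)\le C\varepsilon^s\|\phi\|_2^2.$$

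**Proof.** As a function of $x$, $u_\varepsilon$ is obtained from $\phi$ by the Fourier multiplier conjugate to $\hat\psi(\varepsilon\xi)r^d\hat1_W(r\xi)$. By the asymptotics of Bessel functions, $\hat1_W$ and each of its derivatives are $O((1+\|\xi\|)^{-(d+1)/2})$.

For $1/4\le r\le4$, the multiplier of a derivative of order $l$ in $(x,r)$ is therefore bounded by

$$C_l|\hat\psi(\varepsilon\xi)|(1+\|\xi\|)^{l-(d+1)/2}\le C_l\,\varepsilon^{(d+1)/2-l}.$$

By Plancherel's theorem, that derivative has norm at most $C_l\varepsilon^{(d+1)/2-l}\|\phi\|_2$ in $L^2(\mathbf R^d\times[1/4,4])$.

Tile $\mathbf R^d\times[1/2,3]$ by cubes $R$ of side $\varepsilon$. Sobolev's inequality gives

$$\sup_R\big(|u_\varepsilon|^2+\varepsilon^2|\partial_ru_\varepsilon|^2\big)\le C\sum_{l=0}^{d+2}\varepsilon^{2l-d-1}\|\nabla^lu_\varepsilon\|^2_{L^2(R)}.$$

The sum of these suprema over all $R$ is thus at most $C\|\phi\|_2^2$. The projection of each $R$ to $\mathbf R^d$ has $\mu$-measure at most $C\varepsilon^s$, and the lemma follows. $\square$

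The following overlap bound uses the splitting into low and high frequencies of Bourgain [3].

**Lemma 4.** *Let $W$ be the ball and $s>2$. Let $\mu\ne0$ be an $s$-dimensional measure on $[0,1]^d$, and let $r(x)\in[1,2]$ be a Borel function. Put $\Lambda(v)=\mu\{x:v\in S^\varepsilon_{x,r(x)}\}$. There are constants $C_0\ge1$ and $C$, depending only on $d$, $s$ and $\rho$, such that for $\varepsilon\le\beta\le1/8$,*

$$\big|\{\Lambda>C_0\|\mu\|\varepsilon/\beta\}\big|\le C\beta^s/\|\mu\|.$$

**Proof.** In $L^2$ we have $\Lambda=\rho_\beta*\Lambda+\sum_{\eta\le\beta}\psi_\eta*\Lambda$. Each shell meets a ball of radius $\beta$ in a set of measure at most $C\varepsilon\beta^{d-1}$. Hence $|\rho_\beta*\Lambda|\le\frac12C_0\|\mu\|\varepsilon/\beta$ for a suitable $C_0$.

For $\phi\in L^2$, the Cauchy–Schwarz inequality and the derivative bound in Lemma 3 give

$$|\langle\phi,\psi_\eta*\Lambda\rangle|=\Big|\int\big[u_\eta(x,r(x)+\varepsilon)-u_\eta(x,r(x)-\varepsilon)\big]d\mu\Big|\le C\varepsilon\|\mu\|^{1/2}\eta^{s/2-1}\|\phi\|_2.$$

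Since $s>2$, summing over $\eta\le\beta$ yields $\|\Lambda-\rho_\beta*\Lambda\|_2^2\le C\varepsilon^2\|\mu\|\beta^{s-2}$. Chebyshev's inequality completes the proof. $\square$

The main lemma will be applied to covariance kernels at a single lag. These need not be positive definite, so Lemma 3 alone is not enough.

**Lemma 5.** *Let $\mathcal B(\phi,\phi')=\iint\phi(v)\phi'(v')\kappa(v,v')\,dv\,dv'$, where $|\kappa|\le M$. Suppose that*

$$|\mathcal B(\phi,\phi')|\le\Gamma\operatorname{Lip}(\phi)\operatorname{Lip}(\phi')$$

*for all Lipschitz functions $\phi,\phi'$ vanishing outside $\Omega$. Let $\mu$ be an $s$-dimensional measure on $[0,1]^d$. Put $p=1+2/s$ if $W$ is the ball and $s>2$, and put $p=2$ otherwise. Then*

$$\int\sup_{1\le r\le2}\big|\mathcal B(\Delta^\varepsilon_{x,r},\Delta^\varepsilon_{x,r})\big|\,d\mu(x)\le C\log^2(1/\varepsilon)\,\Gamma^{1/p}\|\mu\|^{1-1/p},\tag{3.1}$$

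*where $C$ depends only on $d$, $s$, $\rho$ and $M$.*

**Proof.** Note that $\|\mu\|\le C$. The integrand is at most $C\min(\varepsilon^2,\Gamma\varepsilon^{-2})\le C\Gamma^{1/2}$, which settles the case $p=2$.

Now let $W$ be the ball, $s>2$ and $\mu\ne0$. By continuity in $r$ and monotone convergence, it suffices to bound

$$T=\int\varsigma(x)\,\mathcal B(\Delta^\varepsilon_{x,r(x)},\Delta^\varepsilon_{x,r(x)})\,d\mu(x)$$

uniformly over Borel functions $r(x)\in[1,2]$ and $\varsigma(x)=\pm1$.

The form $(\phi,\phi')\mapsto\mathcal B(\chi_\varepsilon*\phi,\chi_\varepsilon*\phi')$ on $L^\infty(\Omega_0)\times L^\infty(\Omega_0)$ has a kernel $\kappa'$ with $|\kappa'|\le C$. Its norm is at most $C\Gamma\varepsilon^{-2}$, since $\operatorname{Lip}(\chi_\varepsilon*\phi)\le C\|\phi\|_\infty/\varepsilon$. With $V_x=V^\varepsilon_{x,r(x)}$, we have

$$T=\iint\kappa'\,\Pi,\qquad \Pi(v,v')=\int\varsigma(x)V_x(v)V_x(v')\,d\mu(x).$$

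Take $\Lambda$ from Lemma 4 and partition $\Omega_0$ into the sets

$$A_{1/8}=\{\Lambda\le8C_0\|\mu\|\varepsilon\},\qquad A_\beta=\Big\{\frac{C_0\|\mu\|\varepsilon}{2\beta}<\Lambda\le\frac{C_0\|\mu\|\varepsilon}{\beta}\Big\}\quad(\varepsilon\le\beta\le1/16).$$

They cover $\Omega_0$ because $\Lambda\le\|\mu\|$. Lemma 4 gives $|A_\beta|\le C\beta^s/\|\mu\|$, and this is trivial for $\beta=1/8$. Also $|A_\beta|\le C$. Taking the geometric mean,

$$|A_\beta|\le C\beta^{s/2}\|\mu\|^{-1/2}.\tag{3.2}$$

Let $T_{\beta\beta'}=|\int_{A_\beta}\int_{A_{\beta'}}\kappa'\Pi|$ and $\bar\beta=(\beta\beta')^{1/2}$. We bound $T_{\beta\beta'}$ in two ways.

The first uses Grothendieck's inequality [13]. It states that if a real matrix satisfies $|\sum c_{ij}x_iy_j|\le A$ for all scalars $x_i,y_j\in[-1,1]$, then $|\sum c_{ij}(x_i,y_j)|\le K_GA$ for all vectors $x_i,y_j$ in the unit ball of a real Hilbert space. Here $K_G$ is an absolute constant.

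Now $\Pi(v,v')$ is the inner product in $L^2(\mu)$ of $x\mapsto\varsigma(x)V_x(v)$ and $x\mapsto V_x(v')$. These vectors depend continuously on $v$ and $v'$, and their squared norms are at most $C\Lambda(v)$ and $C\Lambda(v')$. Apply the inequality to the integrals of $\kappa'$ over products of cells of fine partitions of $A_\beta$ and $A_{\beta'}$, and let the mesh tend to zero. We obtain

$$T_{\beta\beta'}\le C\Gamma\varepsilon^{-2}\cdot\frac{\|\mu\|\varepsilon}{\bar\beta}=\frac{C\Gamma\|\mu\|}{\varepsilon\bar\beta}.\tag{3.3}$$

For the second bound, define $\mathcal V:L^2(\Omega_0)\to L^2(\mu)$ by $\mathcal V\phi(x)=\langle\phi,V_x\rangle$. Lemma 3 gives $\|\mathcal V\|^2\le C\varepsilon^s$. The Hilbert–Schmidt norm satisfies $\|\mathcal V\|_{HS}^2=\int\|V_x\|_2^2\,d\mu\le C\varepsilon\|\mu\|$. Since $\Pi$ is the kernel of $\mathcal V^*\varsigma\mathcal V$,

$$\|\Pi\|_2\le\|\mathcal V\|\,\|\mathcal V\|_{HS}\le C\varepsilon^{s/2}\|\mu\|^{1/2}.$$

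The Cauchy–Schwarz inequality and (3.2) now give

$$T_{\beta\beta'}\le C(|A_\beta||A_{\beta'}|)^{1/2}\|\Pi\|_2\le C(\varepsilon\bar\beta)^{s/2}.\tag{3.4}$$

Multiplying (3.3) by the power $2/s$ of (3.4) yields $T_{\beta\beta'}^{\,p}\le C\Gamma\|\mu\|$. There are $O(\log^2(1/\varepsilon))$ pairs $(\beta,\beta')$, and $\|\mu\|^{1/p}\le C\|\mu\|^{1-1/p}$ because $p\le2$. This proves (3.1). $\square$

The last two lemmas serve the construction. Consider the boxes

$$M_-=[-4,-3]^d\times[-3,-2],\qquad M_0=[-2,3]^d\times[-1,1],\qquad M_+=[4,5]^d\times[2,3].$$

Each lies coordinatewise below the next.

**Lemma 6.** *Let $\pi_\pm$ be uniform on $M_\pm$, and let $\pi_0$ be any probability on $M_0$. Then $\pi=\frac13(\pi_-+\pi_0+\pi_+)$ is the law of an associated vector.*

**Proof.** By [5], it is enough to consider the indicators of two increasing sets $A,A'$.

Suppose first that $\pi_0(A)$ or $\pi_0(A')$ is 0 or 1. The indicators are then uncorrelated under $\pi_0$, and nonnegatively correlated under the product measures $\pi_\pm$. Their means are both nondecreasing along $\pi_-,\pi_0,\pi_+$. The total covariance is therefore nonnegative.

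Otherwise both sets contain $M_+$ and miss $M_-$. With $t=\pi_0(A)+\pi_0(A')\in[0,2]$,

$$\pi(A\cap A')\ge\tfrac13\max(1,t)\ge\tfrac19(1+t/2)^2\ge\pi(A)\pi(A').\qquad\square$$

**Lemma 7.** *Let $\{S_i\}$ be the stationary symmetric Markov chain on $\{-1,1\}$ with $ES_0S_j=e^{-|j|/m}$. It is associated, and for $1\le m\le n$,*

$$P\Big\{\sum_{i=1}^nS_i\ge c(nm)^{1/2}\Big\}\ge\frac1{24},$$

*where $c$ is an absolute constant.*

**Proof.** The variable $S_{i+1}$ can be written as a nondecreasing function of $S_i$ and an independent uniform variable. This gives association.

Let $\Sigma=\sum_{i=1}^nS_i$. Then $E\Sigma^2\ge nm/e$. For $i_1\le i_2\le i_3\le i_4$ we have $ES_{i_1}S_{i_2}S_{i_3}S_{i_4}=ES_{i_1}S_{i_2}\cdot ES_{i_3}S_{i_4}$, so $E\Sigma^4\le3(E\Sigma^2)^2$. The Paley–Zygmund inequality gives $P\{\Sigma^2\ge\frac12E\Sigma^2\}\ge\frac1{12}$, and $\Sigma$ is symmetric. $\square$

## 4. Proofs of Theorems 1 and 2

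**Step 1. Definition of the exceptional set.** Let $k\ge8$ and $b=2^{-k}$, and let $\varepsilon_k$ be the largest power of 2 not exceeding $1/k$. Put $n_k=b^{-d-2}$ for Theorem 1 and $n_k=b^{-1/\alpha}$ for Theorem 2.

Consider $Q\in\mathcal Q_k$ with $Q^*\subset U$. For $x\in Q$ write $\bar x=(x-x_Q)/b$. For a function $\phi$ write $\phi[X]=\phi((X-x_Q)/b)$.

Let $\mathcal T_Q$ be the set of quantiles $F^{-1}(\tau|x_Q)$ at the levels

$$\tau=\tfrac12\qquad\text{and}\qquad\tau=\tfrac12\pm\tfrac14(1+1/k)^{-l},\quad 0\le l\le k^2.$$

It has $O(k^2)$ elements. Since $(1+1/k)^{-k^2}\le b$, for every $\tau\in[\frac14,\frac34]$ there is $t\in\mathcal T_Q$ with

$$|F(t|x_Q)-\tau|\le|\tau-\tfrac12|/k+b.\tag{4.1}$$

Let $g^t$ equal $\frac12$ on $(-\infty,t]$ and $-\frac12$ on $[t+b,\infty)$, and be linear in between. Define

$$\mathcal B_{Q,t,j}(\phi,\phi')=b^{-2d}\operatorname{Cov}\big(\phi[X_0]g^t(Y_0),\ \phi'[X_j]g^t(Y_j)\big).$$

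By A1 and A2, these forms have uniformly bounded kernels. If $\phi$ is Lipschitz and vanishes outside $\Omega$, then $\phi[x]g^t(y)$ is $C\operatorname{Lip}(\phi)/b$ times a $Q$-local function. Hence Lemma 5 applies with $\Gamma=\Gamma_{Q,j}:=Cb^{-2d-2}\gamma_Q(\{j\})$, and Lemma 2 gives

$$\sum_Q\Gamma_{Q,j}\le Cb^{-2d-2}j^{-\nu}.\tag{4.2}$$

Let $I_k$ be the set of integers in $(b^{-d}/k,\,n_k]$. For $x\in Q$ put

$$R_k(x)=b^d\sum_{t\in\mathcal T_Q}\ \sum_{b<\varepsilon\le\varepsilon_k}\ \sum_{1\le j\le n_k}\ \sup_{1\le r\le2}\big|\mathcal B_{Q,t,j}(\Delta^\varepsilon_{\bar x,r},\Delta^\varepsilon_{\bar x,r})\big|,\qquad R_k'(x)=b^{-d-2}\gamma_Q(I_k).$$

Set both functions equal to zero on cubes with $Q^*\not\subset U$. They are Borel, and so is

$$\mathcal E=\{x\in U:\ k^2(R_k(x)+R_k'(x))\not\to0\}.$$

In Theorem 1 this set does not depend on $\{h_n\}$.

**Step 2. Its dimension.** Let $D<s<d$ for Theorem 1, and $D'<s<d$ for Theorem 2. In the latter case $D'>D$, because $1/\alpha>d$. In both cases $\nu>1$.

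By Frostman's lemma [10, Theorem 8.8], a Borel set of dimension greater than $s$ has positive measure for some $s$-dimensional measure. So it suffices to show that $\mu(\mathcal E)=0$ for every $s$-dimensional $\mu$.

Since $\mu(Q)\le Cb^s$, Lemma 2 yields

$$\int R_k'\,d\mu\le Cb^{s-d-2}(b^{-d}/k)^{1-\nu}=Ck^{\nu-1}b^{s-D}.\tag{4.3}$$

The image of $b^{-s}\mu|_Q$ under $x\mapsto\bar x$ is $s$-dimensional. For fixed $\varepsilon$ and $j$, Lemma 5, Hölder's inequality and (4.2) give

$$\sum_Q\sum_{t\in\mathcal T_Q}\int_Q\sup_r\big|\mathcal B_{Q,t,j}(\Delta^\varepsilon_{\bar x,r},\Delta^\varepsilon_{\bar x,r})\big|\,d\mu\le Ck^4\sum_Q(b^s\Gamma_{Q,j})^{1/p}\mu(Q)^{1-1/p}\le Ck^4(b^{s-2d-2}j^{-\nu})^{1/p}.$$

The left side is also at most $Ck^2$. There are at most $k$ values of $\varepsilon$, so

$$\int R_k\,d\mu\le Ck^5b^d\sum_{1\le j\le n_k}\min\big\{1,(b^{s-2d-2}j^{-\nu})^{1/p}\big\}.\tag{4.4}$$

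*For the ball,* we have $\nu>p$. Indeed, $s>D$ means that $\nu>2-(s-2)/d$. If $s\le2$, this gives $\nu>2=p$. If $2<s<d$, it gives

$$\nu>2-\frac{s-2}{d}>2-\frac{s-2}{s}=p.$$

Splitting the sum at $j=b^{(s-2d-2)/\nu}$ then bounds (4.4) by $Ck^5b^{(s-D)/\nu}$.

*For the cube,* $p=2$. If $\nu>2$, the same bound holds. If $\nu=2$, then $D=2$ and (4.4) is at most $Ck^6b^{(s-2)/2}$. In the setting of Theorem 2, (4.4) is at most

$$Ck^5b^{(s-2)/2}n_k^{1-\nu/2}=Ck^5b^{(s-D')/2}.$$

Together with (4.3), these bounds show in every case that $\sum_kk^2\int(R_k+R'_k)\,d\mu<\infty$. Hence $\mu(\mathcal E)=0$.

**Step 3. Asymptotic normality outside $\mathcal E$.** Fix $x\in U\setminus\mathcal E$ and $\lambda\in\mathbf R$. Write $h=h_n$ and $N=nh^d$. Choose $k=k(n)$ such that $b\le h<2b$, put $r=h/b$, and let $Q\in\mathcal Q_k$ contain $x$. Then $k\to\infty$ and $b=o(N^{-1/2})$. For large $n$ we also have $Q^*\subset U$ and $n\le n_k$. Set

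$$t_n=\theta(x)+\lambda\sigma(x)N^{-1/2},\qquad K_i=1_{\bar x+rW}[X_i],\qquad \xi_i=K_i\big(I(Y_i\le t_n)-\tfrac12\big),$$

and $\sigma_0^2=|W|f(x)/4$. We shall prove that

$$N^{-1/2}\sum_{i=1}^n\xi_i\xrightarrow{d}\mathcal N(\lambda\sigma_0,\sigma_0^2).\tag{4.5}$$

This implies the theorems. When the window is empty the sum is zero, so by (4.5) that event has probability tending to zero. Otherwise $\theta_n(x)\le t_n$ exactly when the sum is nonnegative. Thus $P\{\theta_n(x)\le t_n\}$ tends to the standard normal distribution function at $\lambda$.

By A1, uniformly for $x'\in Q^*$,

$$F(t_n|x')-\tfrac12=\lambda\sigma(x)f(\theta(x)|x)N^{-1/2}+o(N^{-1/2}).$$

It follows that $nN^{-1/2}E\xi_0\to\lambda\sigma(x)f(\theta(x)|x)|W|f(x)=\lambda\sigma_0$. It remains to treat the centered sum.

By (4.1) there is $t\in\mathcal T_Q$ with $|F(t|x_Q)-F(t_n|x_Q)|=o(N^{-1/2})$. The Lipschitz property of $F$ then gives

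$$E\big|\xi_0-K_0g^t(Y_0)\big|=o(h^dN^{-1/2}).$$

We also have $E|K_0-P^b_{\bar x,r}[X_0]|\le Cb^{d+1}=o(h^dN^{-1/2})$. Therefore replacing $\xi_i$ by $P^b_{\bar x,r}[X_i]g^t(Y_i)$ changes the centered sum by $o(N^{1/2})$ in $L^1$. Write this new summand as $\zeta_i+\sum_{b<\varepsilon\le\varepsilon_k}\zeta_i^\varepsilon$, where

$$\zeta_i=P^{\varepsilon_k}_{\bar x,r}[X_i]g^t(Y_i),\qquad\zeta_i^\varepsilon=\Delta^\varepsilon_{\bar x,r}[X_i]g^t(Y_i).$$

We have $E(\zeta_0^\varepsilon)^2\le C\varepsilon b^d$. By the definition of $R_k$, it follows that $\operatorname{Var}(\sum_i\zeta_i^\varepsilon)\le CN(\varepsilon+R_k(x))$. Minkowski's inequality gives

$$N^{-1/2}\Big\|\sum_{b<\varepsilon\le\varepsilon_k}\sum_{i=1}^n(\zeta_i^\varepsilon-E\zeta_i^\varepsilon)\Big\|_2\le C\big(k^{-1/2}+kR_k(x)^{1/2}\big)\to0.$$

The variables $\zeta_i$ are uniformly bounded. Also $\operatorname{Var}\zeta_0=h^d(\sigma_0^2+o(1))$, because $(g^t)^2=\frac14$ outside $[t,t+b]$, $\varepsilon_k\to0$ and $|E\zeta_0|\le Ch^d$. By Lindeberg's theorem, the centered sum of $n$ independent copies of $\zeta_0$, divided by $N^{1/2}$, converges to $\mathcal N(0,\sigma_0^2)$.

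We compare with these copies by telescoping characteristic functions, as in [12] and [2]. Fix $w_0\in\mathbf R$ and put $w=w_0N^{-1/2}$. With the covariance extended bilinearly, stationarity gives

$$\Big|Ee^{\mathrm iw\sum_{j=1}^n\zeta_j}-(Ee^{\mathrm iw\zeta_0})^n\Big|\le\sum_{j=2}^n\Big|\operatorname{Cov}\Big(e^{\mathrm iw\sum_{l=1}^{j-1}\zeta_{-l}},\ e^{\mathrm iw\zeta_0}-1\Big)\Big|.\tag{4.6}$$

In each covariance, delete from the exponent the terms with $l\le b^{-d}/k$. By A1 and A2, the resulting change is at most

$$w^2\sum_{1\le l\le b^{-d}/k}\big(E|\zeta_{-l}\zeta_0|+E|\zeta_{-l}|\,E|\zeta_0|\big)\le Cw^2b^d/k.$$

The real and imaginary parts of the remaining functions are $C|w|k/b$ times $Q$-local functions. Their covariance is thus at most $Cw^2k^2b^{-2}\gamma_Q(I_k)$ in absolute value.

Since $nw^2\le w_0^2b^{-d}$, the right side of (4.6) is at most $Cw_0^2(1/k+k^2R_k'(x))$, which tends to zero. Centering multiplies both characteristic functions by the same factor of modulus one. This proves (4.5). $\square$

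## 5. Proof of Theorem 3

**Step 1. A family of associated processes.** Let $\pi$ be the equal mixture of the uniform laws on $M_-,M_0,M_+$. Its density on $M_0$ is a constant $c_0$. Let $e_1$ be the first coordinate vector. For a box $R\subset\mathbf R^d$ whose first side has length $w_R$, put

$$\omega_R=1_{R+w_Re_1}-1_R.$$

In Step 2 we choose countably many boxes $R$, with amplitudes $\lambda_R>0$ and memories $m_R\ge1$. The functions $\omega_R$ will be supported in $[-1,2]^d$ and will satisfy

$$\sum_R\lambda_R|\omega_R|\le1.\tag{5.1}$$

Let $\{S_{R,i}\}_{i\in\mathbf Z}$ be independent chains as in Lemma 7, with parameters $m_R$. Given all the chains, let the $Z_i$ be independent, with laws

$$\pi(dx\,dy)+c_0I(0<y\le1)\sum_R\lambda_RS_{R,i}\,\omega_R(x)\,dx\,dy.\tag{5.2}$$

By (5.1) and $\int\omega_R=0$, these are probability laws of the form considered in Lemma 6.

The process is strictly stationary with marginal law $\pi$. For $x\in U$, the conditional law of $Y_0$ given $X_0=x$ is uniform on $[-1,1]$. Hence A1 holds and $\theta(x)=0$. The densities in (5.2) are uniformly bounded, which gives A2. The $y$-marginal of (5.2) does not depend on the chains, so the $Y_i$ are i.i.d.

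To check association, suppose first that there are finitely many boxes. Given the chains, the $Z_i$ are independent associated vectors by Lemma 6, so they are jointly associated. Raising $S_{R,i}$ from $-1$ to $1$ moves mass in the direction $e_1$, and hence increases the law of $Z_i$ stochastically. The conditional mean of a bounded nondecreasing function of $Z_1,\dots,Z_n$ is therefore nondecreasing in the variables $S_{R,i}$, which are associated. Both terms in the formula of total covariance are thus nonnegative.

The countable case follows because, by (5.1), the finite-dimensional laws of the truncated constructions converge in total variation.

Only the first coordinate of $X_i$ has a conditional mean that depends on the chains. That dependence is through $c_0\sum_R\lambda_RS_{R,i}w_R|R|$. All other covariances at nonzero lags vanish, and

$$a(j)=c_0^2\sum_R\lambda_R^2w_R^2|R|^2e^{-j/m_R}.\tag{5.3}$$

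**Step 2. Choice of the boxes.** We proceed in stages $k=1,2,\dots$. All boxes of stage $k$ have amplitude $\lambda_k=3^{-d}2^{-k-1}$.

At stage $k$, cut $G$ into finitely many pieces by the dyadic grid of a small side $\delta_k\le1$, to be fixed below. Treat the pieces one at a time. For each piece choose a large $n\ge k$, and put $h=h_n$, with $4h<\delta_k$. Then use one of the following two constructions.

*Case (i).* Consider the cubes of the grid of side $w=h/d$. Give them memory $m=k\lambda_k^{-2}h^{-d}$. We have $m\le n$ for large $n$.

*Case (ii).* Put $m=n$ and $w=h\lambda_k^{-1}(k/(nh^d))^{1/2}$. For large $n$ we have $2h/n\le w\le h/8$. Consider the thin boxes

$$\Big[\frac{i_1h}4-w,\frac{i_1h}4\Big)\times\prod_{l=2}^d\Big[\frac{i_lh}4,\frac{(i_l+1)h}4\Big),\qquad i_1,\dots,i_d\in\mathbf Z,$$

and give them memory $m$.

In both cases, retain only the boxes within sup-distance $2h$ of the piece. Also take $n$ so large that $m$ is at least twice the memory used for the preceding piece.

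The supports of the functions $\omega_R$ for one piece lie within sup-distance $4h$ of it, and overlap at most twice. Any point is this close to at most $3^d$ pieces of stage $k$. Hence (5.1) holds.

By regularity, a piece has at most $C(\delta_k/h)^s$ boxes. In case (i), where $2d+2-s=d\nu$, their total weight in (5.3) satisfies

$$\sum\lambda_k^2w^2|R|^2\le C\delta_k^s\lambda_k^2h^{d\nu}=C\delta_k^sk^\nu\lambda_k^{2-2\nu}m^{-\nu}.$$

In case (ii), where $h^{2-s}=n^{2-\nu}$, it satisfies

$$\sum\lambda_k^2w^2|R|^2\le C\delta_k^sh^{-s}\lambda_k^2w^4h^{2d-2}=C\delta_k^sk^2\lambda_k^{-2}m^{-\nu}.$$

The constants do not depend on $k$, on the piece or on $n$. Since $s>0$, we can fix $\delta_k$ in advance so that these bounds are at most $m^{-\nu}$. The memories of successive pieces at least double, so (5.3) gives

$$a(j)\le C\sum_mm^{-\nu}e^{-j/m}\le Cj^{-\nu}.$$

This is A3.

We claim that for every $x\in G$ and every $k$ there are a box $R$ and a sample size $n'\ge\max(k,m_R)$ such that

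$$\lambda_R^2\,m_R\,\langle\omega_R,1_{x+h_{n'}W}\rangle^2\ge c\,k\,h_{n'}^d.\tag{5.4}$$

We use the stage $k$ piece that contains $x$.

In case (i), take $n'=n$. The grid cube $R_0$ containing $x$ lies inside $x+hW$, and $R_0+(d+2)we_1$ lies outside it. Consequently

$$\sum_{l=0}^{d+1}\langle\omega_{R_0+lwe_1},1_{x+hW}\rangle=-w^d.$$

All these boxes were retained. One term has absolute value at least $w^d/(d+2)$, which gives (5.4).

In case (ii), choose the box whose cross-section contains $(x_2,\dots,x_d)$ and for which $i_1h/4\in(x_1+3h/4,\,x_1+h]$. This box was retained. For $n'\ge n$, the bandwidths $h_{n'}$ decrease to zero in steps of size at most $h/n\le w/2$. Hence some $n'\ge n$ satisfies $|x_1+h_{n'}-i_1h/4|\le w/2$, and then $h/2\le h_{n'}\le h$.

For this $n'$, a face of the window lies within $w/2$ of the common face of $R$ and $R+we_1$. The cross-section of the window contains that of $R$. Therefore

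$$|\langle\omega_R,1_{x+h_{n'}W}\rangle|\ge\tfrac12w(h/4)^{d-1},$$

and (5.4) follows from the definition of $w$.

**Step 3. Failure of tightness.** Fix $x\in G$ and $A>0$. For large $k$, take $n'$ and $R$ from (5.4), and write $h'=h_{n'}$, $N=n'h'^d$ and $t=AN^{-1/2}<1/4$. Put

$$T=\sum_{i=1}^{n'}I(X_i\in x+h'W)\big(I(Y_i\le t)-\tfrac12\big).$$

Given the chains, $T$ has variance at most $CN$. By (5.2), its conditional mean is

$$c_0|W|AN^{1/2}+c_0\big(t-\tfrac12\big)\sum_{R'}\lambda_{R'}\langle\omega_{R'},1_{x+h'W}\rangle\sum_{i=1}^{n'}S_{R',i}.$$

The series converges absolutely by (5.1), and its terms are independent and symmetric.

By Lemma 7 and (5.4), the contribution of $R'=R$ is at most $-c(kN)^{1/2}$ with probability at least $1/24$. Independently, the total contribution of the other boxes is nonpositive with probability at least $1/2$. So with probability at least $1/48$ the conditional mean is at most $(CA-ck^{1/2})N^{1/2}$. The conditional Chebyshev inequality yields

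$$\liminf_{k\to\infty}P\{T<0\}\ge\frac1{48}.$$

On $\{T<0\}$ the window is nonempty and $\theta_{n'}(x)>t$. Thus, for every $A>0$,

$$\limsup_{n\to\infty}P\big\{(nh_n^d)^{1/2}(\theta_n(x)-\theta(x))>A\big\}\ge\frac1{48}.$$

The sequence is therefore not tight. $\square$

## References

[1] J.A. Barceló, J. Bennett, A. Carbery, K.M. Rogers, On the dimension of divergence sets of dispersive equations, Math. Ann. 349 (2011) 599–622.

[2] J.-M. Bardet, P. Doukhan, G. Lang, N. Ragache, Dependent Lindeberg central limit theorem and some applications, ESAIM Probab. Stat. 12 (2008) 154–172.

[3] J. Bourgain, Estimations de certaines fonctions maximales, C. R. Acad. Sci. Paris Sér. I 301 (1985) 499–502.

[4] A. Bulinski, A. Shashkin, Limit Theorems for Associated Random Fields and Related Systems, World Scientific, Singapore, 2007.

[5] J.D. Esary, F. Proschan, D.W. Walkup, Association of random variables, with applications, Ann. Math. Statist. 38 (1967) 1466–1474.

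[6] S. Ham, H. Ko, S. Lee, Circular average relative to fractal measures, arXiv:2110.11185.

[7] R. Koenker, G. Bassett, Regression quantiles, Econometrica 46 (1978) 33–50.

[8] Z. Lin, D. Li, Asymptotic normality for $L_1$-norm kernel estimator of conditional median under association dependence, J. Multivariate Anal. 98 (2007) 1214–1230.

[9] E. Masry, Local polynomial fitting under association, J. Multivariate Anal. 86 (2003) 330–359.

[10] P. Mattila, Geometry of Sets and Measures in Euclidean Spaces, Cambridge University Press, Cambridge, 1995.

[11] T. Mitsis, On a problem related to sphere and circle packing, J. London Math. Soc. 60 (1999) 501–516.

[12] C.M. Newman, Normal fluctuations and the FKG inequalities, Comm. Math. Phys. 74 (1980) 119–128.

[13] G. Pisier, Grothendieck's theorem, past and present, Bull. Amer. Math. Soc. 49 (2012) 237–323.

[14] G.G. Roussas, Asymptotic normality of the kernel estimate of a probability density function under association, Statist. Probab. Lett. 50 (2000) 1–12.

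[15] E.M. Stein, Maximal functions. I. Spherical means, Proc. Natl. Acad. Sci. USA 73 (1976) 2174–2175.

[16] Y.K. Truong, C.J. Stone, Nonparametric function estimation involving time series, Ann. Statist. 20 (1992) 77–97.

[17] Y. Zhou, H. Liang, Asymptotic normality for $L_1$ norm kernel estimator of conditional median under $\alpha$-mixing dependence, J. Multivariate Anal. 73 (2000) 136–154.
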